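# Memory Limits of Gradient Tracking in Frank-Wolfe Algorithms for Stochastically Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe (FW) algorithms for smooth convex problems with almost sure constraints typically smooth the constraints and track the gradient of the resulting penalty. The MOST-FW⁺ algorithm of Akhtar and Rajawat does this with momentum and reaches accuracy $\delta$ with $O(\delta^{-4})$ samples. This paper asks how far that design can be improved. We allow any tracker that is a linear combination of observed stochastic gradients and is exact in the absence of noise. Each sample is used in one iteration only, at the current iterate and at up to $p$ stored iterates. For fixed $p\ge1$, and with the optimal order $\delta^{-2}$ of linear minimizations, the dimension-free sample complexity of this class is $\Theta(\delta^{-2-2/(2p+1)})$. The lower bound permits adaptive step sizes, batches, smoothing, momentum and trimming. A nested tracker attains it, and with the single stored iterate of MOST-FW⁺ it needs $O(\delta^{-8/3})$ samples. With unlimited exact linear minimizations we prove the weaker bound $\Omega(\delta^{-2-2/(4p+1)})$, so no fixed memory lets the class reach $O(\delta^{-2})$ samples. We also show that the published feasibility rate of MOST-FW⁺ is tight for its published parameters.

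## I. Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathcal C}\ f(x):=\mathbb E[f(x,\xi)]\qquad\text{s.t.}\quad G(\xi)x\in\mathcal X(\xi)\ \text{ almost surely}.\tag{$\mathcal P^+$}
$$

Each $f(\cdot,\xi)$ is smooth and convex, $G(\xi)$ is a matrix, and $\mathcal X(\xi)$ is a closed convex set with a cheap projection. The compact convex set $\mathcal C$ is accessed through a linear minimization oracle (LMO). Semidefinite relaxations with too many constraints to process at once, such as those of $k$-means and sparsest cut, have this form [1], [2].

Akhtar and Rajawat [1] replace the constraint by a quadratic penalty and apply FW steps to a running estimate of the penalized gradient. When the constraint is deterministic, their optimality gap and constraint violation decay as $k^{-1/2}$. When it is stochastic, both decay as $k^{-1/4}$. The loss arises because the penalty must stiffen as the accuracy improves, so its random gradient becomes harder to follow. One may hope that a better tracker would remove the loss.

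We show that the answer depends on the number of past iterates that the tracker keeps. Variance reduction evaluates one sample at several iterates so that most of the noise cancels. Momentum keeps one past iterate for this purpose, and nested estimators keep several. Under an optimal LMO budget, each number of stored iterates has its own optimal exponent, and all these exponents are smaller than $1/2$.

### A. Related Work

*1) FW with stochastic constraints.* Homotopy smoothing was combined with FW in [3], and with stochastic objectives in [4]. For $\mathcal P^+$, Vladarean et al. [2] gave H-1SFW, which uses $O(\delta^{-6})$ samples, and H-SPIDER-FW, which uses $O(\delta^{-4})$ samples and $O(\delta^{-2})$ LMO calls. MOST-FW⁺ [1] matches the latter sample bound with one sample per iteration. Faster rates are known for finite sums whose terms can be revisited [5], and when projection onto $\mathcal C$ is allowed [6].

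*2) Variance reduction.* The trackers studied here include the streaming forms of SVRG [7], SARAH and SPIDER [8], [9], and the momentum estimator STORM [10]. Several reference points were used by Zhou, Xu and Gu [11], and a binary tree of them was used within FW by Asi et al. [12]. Our algorithm borrows this nesting idea. Bounding gradient differences by a Bregman divergence, as we do, goes back to [7], and to [13] for FW.

*3) Lower bounds.* The simplex examples of Jaggi [14] and Lan [15] bound the number of LMO calls, and our instance contains such a simplex. It also has coordinates that only previously drawn samples can see, a device familiar from stochastic convex optimization [16]. Recent LMO lower bounds concern online learning [17] and nonconvex stationarity [18]. Other limits of variance reduction appear in [19], and memory measured in bits is studied in [20]. We know of no earlier lower bound in terms of the number of stored iterates. Our main estimate is modeled on the Nash-Williams cut inequality for electrical networks [21].

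*4) Methods that do not track the gradient.* The methods of [22], [23] minimize a Lipschitz convex function with $O(\delta^{-2})$ stochastic subgradients and LMO calls. They maintain an auxiliary sequence that may leave $\mathcal C$, and they solve our hard instance at that cost. Our lower bound is therefore a limit of gradient tracking. It is not a limit of all LMO-based algorithms.

### B. Contributions

The results concern *tracking methods with memory $p$* (Definition 1). These use each sample in one iteration only, store at most $p$ iterates, and have a linear tracker that is exact when there is no noise.

- We construct a high-dimensional feasibility problem on which every such method with $N$ samples and $K$ LMO calls has expected violation $\Omega\big((p^3NK^{2p/(2p+1)})^{-1/4}\big)$ (Theorem 2).
- We give a tracking method, NEST-FW, that matches this bound for fixed $p$ and $K=\Theta(\delta^{-2})$, under the assumptions of [1] (Theorem 3). The same exponent is optimal for any number of calls if the LMO has an error of the size that the analysis tolerates (Corollary 1).
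- We deduce that tracking methods can use $\delta^{-2}\,\mathrm{polylog}(1/\delta)$ samples if and only if $p=\Omega(\log(1/\delta)/\log\log(1/\delta))$.
- We show that MOST-FW⁺ with its published parameters has worst-case violation $\Theta(N^{-1/4})$ (Theorem 1).

| Method or class | Stored iterates | LMO calls | Samples |
|---|---|---|---|
| H-SPIDER-FW [2] | 1 | $O(\delta^{-2})$ | $O(\delta^{-4})$ |
| MOST-FW⁺ as tuned in [1] | 1 | $\Theta(\delta^{-4})$ | $\Theta(\delta^{-4})$ |
| Best tracking method | 1 | $\Theta(\delta^{-2})$ | $\Theta(\delta^{-8/3})$ |
| Best tracking method | 2 | $\Theta(\delta^{-2})$ | $\Theta(\delta^{-12/5})$ |
| Best tracking method | $p$ | $\Theta(\delta^{-2})$ | $\Theta(\delta^{-2-2/(2p+1)})$ |
| Any tracking method | $p$ | unlimited, exact | $\Omega(\delta^{-2-2/(4p+1)})$ |

*Table I. Worst-case cost of gap and violation at most $\delta$ in $\mathcal P^+$, for fixed $p$. The last four rows and the lower bound in the second row are proved here.*

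Section II defines the class and the algorithm. Section III proves the bounds, with two proofs deferred to the appendices. Section IV concludes.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Standard basis vectors are written $e_l$, and $[s]_l$ is the $l$-th entry of $s$. Projection onto a set $\mathcal X$ and distance to it are $\Pi_{\mathcal X}$ and $\mathcal D_{\mathcal X}$.

## II. Algorithm Development

Following [1], [2], put

$$
H(x)=\tfrac12\,\mathbb E\big[\mathcal D^2_{\mathcal X(\xi)}(G(\xi)x)\big],\qquad F_\mu=f+H/\mu .
$$

An unbiased estimate of $\nabla F_\mu(x)$ is

$$
\check g_\mu(x,\xi)=\nabla f(x,\xi)+\mu^{-1}G(\xi)^{\mathsf T}\big(G(\xi)x-\Pi_{\mathcal X(\xi)}(G(\xi)x)\big).
$$

For $\zeta\in[0,1]$, an LMO is *$\zeta$-accurate* if, when called with $y$ at smoothing level $\mu$, it returns $z\in\mathcal C$ with

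$$
\langle y,z\rangle\le\min_{z'\in\mathcal C}\langle y,z'\rangle+\zeta/\mu .
$$

The exact LMO has $\zeta=0$. Scaling the error by the curvature $1/\mu$ is the usual convention [14].

### A. Performance Metrics

The violation of a point is $V(x)=\mathbb E_\xi[\mathcal D_{\mathcal X(\xi)}(G(\xi)x)]$. A random output $\hat x\in\mathcal C$ is *$\delta$-optimal* if $\mathbb E f(\hat x)-f^\star\le\delta$ and $\mathbb E V(\hat x)\le\delta$, where $f^\star$ is the optimal value. We count samples and LMO calls separately.

### B. Tracking Methods

**Definition 1.** A *tracking method with memory $p$* starts from a given $x_1\in\mathcal C$ and $S_1=\emptyset$. Iteration $k$ has four steps.

1. Choose $\mu_k>0$ and draw fresh independent samples. For each of them, evaluate $\check g_{\mu_j}(x_j,\xi)$ at the indices $j\in S_k\cup\{k\}$. These samples are never evaluated again.
2. Combine all evaluations made so far into
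$$
y_k=\sum_{i,j}c^k_{ij}\,\check g_{\mu_j}(x_j,\xi_i),\qquad\text{where}\quad\sum_i c^k_{ij}=\begin{cases}1,&j=k,\\0,&j<k.\end{cases}\tag{1}
$$
3. Obtain $z_k$ by calling the LMO with $y_k$. If $k>1$, the method may instead skip the call and set $z_k=z_{k-1}$.
4. Set $x_{k+1}=x_k+\eta_k(z_k-x_k)$ with $\eta_k\in[0,1]$. Choose $S_{k+1}\subseteq S_k\cup\{k\}$ with $|S_{k+1}|\le p$.

The output is the last iterate. All choices, including when to stop, may be randomized and may depend on everything observed.

Condition (1) says that $y_k=\nabla F_{\mu_k}(x_k)$ whenever there is no noise. Only the stored iterates are limited. The method may keep every gradient it has computed.

The MOST-FW⁺ update is

$$
y_k=\check g_{\mu_k}(x_k,\xi_k)+(1-\gamma_k)\big(y_{k-1}-\check g_{\mu_{k-1}}(x_{k-1},\xi_k)\big),\qquad\gamma_1=1.\tag{2}
$$

It satisfies (1) by induction and has memory one. The same is true of its trimmed version and of streaming H-SPIDER-FW. The moving average in H-1SFW violates (1) and is not covered.

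### C. NEST-FW

The algorithm runs in epochs whose lengths grow by a factor of four. Within an epoch we number the iterations from zero.

> **Algorithm 1: NEST-FW with memory $p\ge1$.**
>
> For $T=4,16,\dots,K$, start from the latest iterate, renamed $x_0$, and set
> $$\mu=T^{-1/2},\qquad\eta=4/T,\qquad Q=\lceil T^{1/(2p+1)}\rceil.$$
> For $t=0,\dots,T-1$:
>
> 1. Let the *level* $\ell(t)$ be the largest $\ell\in\{0,\dots,2p\}$ such that $Q^\ell$ divides $t$. Draw $Q\min\{Q^{\ell(t)},T\}$ samples.
> 2. If $\ell(t)=2p$, let $y_t$ be the batch mean of $\check g_\mu(x_t,\xi)$.
> 3. Otherwise put $h=\lfloor\ell(t)/2\rfloor+1$, and let the *parent* $\pi(t)$ be the largest multiple of $Q^{2h-1}$ strictly below $t$. Let $y_t$ be $y_{\pi(t)}$ plus the batch mean of $\check g_\mu(x_t,\xi)-\check g_\mu(x_{\pi(t)},\xi)$.
> 4. Call the LMO with $y_t$ to get $z_t$, and set $x_{t+1}=x_t+\eta(z_t-x_t)$.

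For each $h=1,\dots,p$, it suffices to store the iterate and tracker at the latest multiple of $Q^{2h-1}$. Condition (1) holds by induction, so NEST-FW is a tracking method with memory $p$.

*Remark 1.* Each stored iterate serves two levels. At level $2h-2$ it is an SVRG reference point, and at level $2h-1$ it is the previous point of a SARAH recursion. This is the source of the number $2p+1$.

## III. Convergence Analysis

We use the assumptions of [1].

**Assumption 1.** Each $f(\cdot,\xi)$ is convex and $L$-smooth on $\mathcal C$.

**Assumption 2.** The set $\mathcal C$ has diameter at most $D$.

**Assumption 3.** $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ on $\mathcal C$.

**Assumption 4.** $\|G(\xi)\|^2\le L_G$.

**Assumption 5.** The problem has a solution $x^\star$, and $f(x)-f^\star\ge-\Lambda\sqrt{2H(x)}$ on $\mathcal C$.

Assumption 5 is the consequence of Slater's condition that is needed, with $\Lambda$ the $L^2$ norm of a dual solution. Our hard instance also satisfies Slater's condition itself.

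Both bounds rest on one observation. Along an FW trajectory, the gradient noise changes much like a random walk. In the hard instance each new vertex adds an orthogonal noise component, and any noise left in the tracker steers the LMO to an infeasible point. For the upper bound, we show that the noise has bounded quadratic variation on every instance.

### A. A Hard Instance

Fix a sample budget $N$ and a number $\beta\in(0,1]$. Put $M=2(N+1)$, $d=2N^2$ and $\varrho=1/(2\sqrt M)$. Let $\Sigma=\mathrm{conv}\{e_0,\dots,e_{M-1}\}$ and let $u$ be its barycenter. The variable is $x=(s,r,U)$ with $U\in\mathbb R^{(M+1)\times d}$, and

$$
\mathcal C=\{(s,r,U):\ s\in\Sigma,\ \ \beta\|U\|_F\le r\le\beta\}.
$$

The objective is zero and $\xi$ is uniform on $\{1,\dots,d\}$. The constraint is

$$
G(\xi)x=(s,r)+Ue_\xi\ \in\ \mathcal X:=\{w:\|w-(u,0)\|\le\varrho\}.
$$

The starting point is $x_1=(e_0,0,0)$.

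Assumptions 1–5 hold with $L=\sigma=\Lambda=0$, $L_G=2$ and $D^2=7$. For $0<r<\min\{\beta,\varrho\}$, the point $(u,r,0)$ lies in the relative interior of $\mathcal C$ and is strictly feasible. Since $f=0$, the lower bounds also apply when $\nabla f$ is estimated from function values, as in the zeroth-order variants of [1].

Write $v_k=(s_k-u,r_k)$. The set $\mathcal C$ is the product of a simplex and a truncated cone, so linear minimization splits into two parts. On a query $y_k=\alpha(v_k,Y)$ with $0<\alpha\le1/\mu_k$ and $Y\ne0$, the oracle answers as follows.

- *Simplex.* Let $e_l$ be its previous answer, initially $e_0$. It returns $e_l$ if $[s_k]_l<\zeta$, and $e_{l+1}$ otherwise.
- *Cone.* It returns the *rim point* $(\beta,-Y/\|Y\|_F)$ if $\|Y\|_F\ge\beta r_k$, and $(0,0)$ otherwise.

From the first query of any other form onward, it returns arbitrary exact minimizers.

This oracle is $\zeta$-accurate. The unused vertex $e_{l+1}$ is an exact minimizer, and repeating $e_l$ costs $\alpha[s_k]_l\le\zeta/\mu_k$. On the cone, the minimum for fixed $r$ is $\alpha r(r_k-\|Y\|_F/\beta)$, so the second answer is exact.

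By (1), every iteration draws at least one sample, so there are at most $N$ iterations. Let $\mathcal A$ be the event that the first $N$ samples are distinct. It has probability at least $3/4$. **The arguments of Sections III-A and III-B hold on every run in $\mathcal A$**, so adaptive choices need no separate treatment.

**Lemma 1.** On $\mathcal A$, there are numbers $\alpha_j\in[\frac1{2\mu_j},\frac1{\mu_j}]$ such that $y_k=\alpha_k(v_k,Y_k)$ with $Y_k\neq0$. For fixed $k$, define

$$
\hat c_{ij}=c^k_{ij}\alpha_j/\alpha_k,\qquad\bar s_i=\sum_j\hat c_{ij}s_j,\qquad\mathcal E_k=\|Y_k\|_F .
$$

Then the $\hat c_{ij}$ satisfy the condition in (1), and

$$
\sum_i\bar s_i=s_k,\qquad\mathcal E_k^2\ge\tfrac12\sum_i\|\bar s_i\|^2.\tag{3}
$$

An LMO call with $\mathcal E_k\ge\beta^2$ returns a rim point. The output $\hat x=(\hat s,\hat r,\hat U)$ satisfies

$$
V(\hat x)\ge\tfrac14\max\{\hat r,\ \|\hat s\|/\sqrt2\}.\tag{4}
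$$

*Proof.* If $a\in\mathbb R^M$ is supported on the $M/2$ coordinates $0,\dots,N$, the Cauchy–Schwarz inequality gives

$$
\|a-(\mathbf 1^{\mathsf T}a)u\|^2=\|a\|^2-(\mathbf 1^{\mathsf T}a)^2/M\ge\tfrac12\|a\|^2.\tag{5}
$$

We argue by induction on $k$. Suppose all earlier queries have the stated form. Then for $j\le k$, the vector $s_j$ is supported on $0,\dots,N$. Hence (5) gives $\|v_j\|^2\ge r_j^2+\|s_j\|^2/2\ge4\varrho^2$. Also, the nonzero columns of $U_j$ are indexed by samples drawn before iteration $j$.

A sample $\xi_i$ evaluated at $x_j$ is drawn at iteration $j$ or later. On $\mathcal A$ it therefore satisfies $U_je_{\xi_i}=0$, and

$$
\check g_{\mu_j}(x_j,\xi_i)=\alpha_j\,(v_j,\ v_je_{\xi_i}^{\mathsf T}),\qquad\alpha_j=(1-\varrho/\|v_j\|)/\mu_j .
$$

Now (1) gives $y_k=\alpha_k(v_k,Y_k)$, where column $\xi_i$ of $Y_k$ is $\sum_j\hat c_{ij}v_j$ and all other columns vanish. The columns sum to $v_k\ne0$. This completes the induction.

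The simplex part of column $\xi_i$ is $\bar s_i-(\mathbf 1^{\mathsf T}\bar s_i)u$, so (1) and (5) give (3). The claim about rim points follows from $r_k\le\beta$.

At least half of the columns of $\hat U$ vanish. With $\hat v=(\hat s-u,\hat r)$, we get $V(\hat x)\ge\frac12(\|\hat v\|-\varrho)\ge\frac14\|\hat v\|$. Applying (5) gives (4). ∎

This already settles the published algorithm, including the range of smoothing exponents in [1, Remark 3].

**Theorem 1.** Run MOST-FW⁺ for $N$ iterations with $\gamma_k=1/k$, $\eta_k=2/(k+1)$ and $\mu_k=\mu_c(k+1)^{-b}$, where $\mu_c>0$ and $b\in[0,1]$. On the instance with $\beta=N^{-1/4}/2$ and $\zeta=0$,

$$
\mathbb E V(x_{N+1})\ge\tfrac3{32}N^{-1/4}.
$$

*Proof.* Unrolling (2) gives $c^k_{ii}=i/k$ and $c^k_{i,i-1}=-(i-1)/k$. The $k$-th call returns $e_k$. Thus, for $i\ge2$, we have $[s_i]_{i-1}=2/i$ and $[s_{i-1}]_{i-1}=0$. For $k\ge2$ and $k/2<i\le k$, it follows that

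$$
[\bar s_i]_{i-1}=\frac{2\alpha_i}{k\alpha_k}\ge\frac{\mu_k}{k\mu_i}\ge\frac1{2k}.
$$

By (3), $\mathcal E_k^2\ge1/(16k)\ge\beta^4$, so call $k$ returns a rim point. The first call does too, because $r_1=0$. Since $\eta_1=1$, we obtain $\hat r=\beta$. Now use (4) and $\Pr(\mathcal A)\ge3/4$. ∎

For $b=1/4$, this matches the upper bound in [1, Theorem 2(b)].

### B. Lower Bound for Memory $p$

For $l\ge1$, *phase $l$* consists of the iterations $k_l\le k<k_{l+1}$ in which the simplex part of $z_k$ is $e_l$. Each phase begins with an LMO call. Its *weight* is $w_l=[\hat s]_l$.

Let $W_j=\prod_{k\ge j}(1-\eta_k)$, with the product ending at the last iteration. The coefficient of $z_k$ in the output is $W_{k+1}-W_k$. Thus $w_l=W_{k_{l+1}}-W_{k_l}$, and $w_0:=[\hat s]_0=W_1$. Call phase $l$ *late* if $W_{k_l}\ge1/2$. A late phase satisfies

$$
[s_j]_l=0\quad(j\le k_l),\qquad[s_j]_l=w_l/W_j\quad(j\ge k_{l+1}).\tag{6}
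$$

The key lemma says that a tracker with bounded memory cannot be accurate at many iterations separated by heavy phases.

**Lemma 2.** Suppose the method has memory $p\ge1$ and $\mathcal A$ holds. Let $P\ge1$ and let $t_1<\dots<t_{2P+1}$ be iterations. Suppose each interval $[t_m,t_{m+1})$ contains a whole late phase $l_m$ of weight at least $\omega>0$. Then

$$
\max_m\mathcal E_{t_m}^2\ \ge\ \frac{\omega^2P^{1+1/(2p+1)}}{30(p+1)^3N}.
$$

*Proof.* Call the indices $m$ *ticks*, and give iteration $j$ the position $\mathrm{pos}(j)=|\{m:t_m<j\}|$. For an iteration $t=t_{m^*}$ to be chosen below, take the vectors $\bar s_i$ of Lemma 1 with $k=t$. Define

$$
T_i(m)=\frac{W_t\,[\bar s_i]_{l_m}}{w_{l_m}}\quad(m<m^*),\qquad R_i^2=\sum_{m<m^*}T_i(m)^2 .
$$

By (3), (6) and $W_t\le1$,

$$
\sum_iT_i(m)=1,\qquad\mathcal E_t^2\ge\frac{\omega^2}2\sum_iR_i^2.\tag{7}
$$

Equation (6) also shows how each evaluation enters $T_i$:

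(∗) The evaluation at $x_j$ contributes nothing to $T_i(m)$ if $\mathrm{pos}(j)<m$. It contributes $\hat c_{ij}W_t/W_j$ if $j\ge t_{m+1}$, and in particular if $\mathrm{pos}(j)>m$.

Put $Q=P^{1/(2p+1)}$, which need not be an integer in this proof. By (7), it suffices to find $m^*$ for which

$$
\sum_iR_i^2\ge\frac{PQ}{15(p+1)^3N}.\tag{8}
$$

*Step 1: some time scale is often missing from memory.* At tick $m$, a stored index $j\in S_{t_m}$ has *age* $m-\mathrm{pos}(j)\ge1$. Consider the $p+1$ disjoint bands

$$
\mathcal B_0=[1,Q],\qquad\mathcal B_h=(Q^{2h-1},Q^{2h+1}]\quad(h=1,\dots,p).
$$

At each tick, some band contains none of the at most $p$ ages. Hence there is one band $\mathcal B_h$ that contains no age at $P/(p+1)$ or more of the ticks in $(P,2P]$. Call those ticks *free*.

*Step 2: the case $h=0$.* Choose a free tick $m^*$ such that the number $n$ of samples drawn at iteration $t=t_{m^*}$ is at most $(p+1)N/P$. Every $j\in S_t$ has $\mathrm{pos}(j)<m^*-Q$. By (∗), each of these $n$ samples has $T_i(m)=\hat c_{it}$ at the $\lfloor Q\rfloor\ge Q/2$ ticks in $[m^*-Q,m^*-1]$.

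Only these samples have been evaluated at $x_t$, so their coefficients $\hat c_{it}$ sum to one. Therefore $\sum_iR_i^2\ge Q/(2n)$, which implies (8).

*Step 3: choosing a window when $h\ge1$.* Write $\mathcal B_h=(a,b]$, so that $\sqrt{ab}=aQ$ and $1\le a\le b\le P$. Split the ticks in $(P,2P]$ into at most $3P/\sqrt{ab}$ windows, each made of at most $\sqrt{ab}$ consecutive ticks.

For a window $I$, let $\phi_I$ be its number of free ticks. Let $n_I$ be the number of samples drawn at iterations whose position lies in $I$. By the Cauchy–Schwarz inequality,

$$
\sum_I\phi_I^2\ge\frac{P\sqrt{ab}}{3(p+1)^2},\qquad\text{while}\qquad\sum_In_I\le N .
$$

So some window has $\phi_I>0$ and

$$
\phi_I^2\ge n_I\,\frac{PQa}{3(p+1)^2N}.\tag{9}
$$

Fix this window and take $m^*=1+\max I$. All samples available at $t_{m^*}$ were drawn at positions at most $\max I$. By (∗), those drawn at positions below $\min I$ have $T_i=0$ on $I$. Thus at most $n_I$ samples contribute on $I$.

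*Step 4: the contribution of one sample.* Fix a sample $i$ drawn at iteration $k$. Call a tick $m$ *near* if $0\le m-\mathrm{pos}(j)\le a$ for some $j\in S_k\cup\{k\}$. There are at most $2(p+1)a$ near ticks.

Let $m\in I$ be free and not near, with $T_i(m)\ne0$. Then $\mathrm{pos}(k)\ge m$ by (∗), so $k>t_m$. Consider any $j\in S_k$ with $\mathrm{pos}(j)<m$, that is, $j\le t_m$. We cannot have $j=t_m$, since $m$ would then be near. A discarded iterate never returns to memory, so $j\in S_{t_m}$. Its age at $m$ exceeds $a$, and since $m$ is free, it exceeds $b$.

Hence no index in $S_k\cup\{k\}$ has its position in $[m-b,m]$. By (∗), $T_i$ is constant on the ticks of that interval. There are at least $b$ of them, because $m>P\ge b$. It follows that $|T_i(m)|\le R_i/\sqrt b$.

Use this bound for the ticks that are not near, and the Cauchy–Schwarz inequality for the near ones:

$$
\sum_{m\in I\ \mathrm{free}}|T_i(m)|\le R_i\Big(\sqrt{2(p+1)a}+\frac{\sqrt{ab}}{\sqrt b}\Big)\le R_i\sqrt{5(p+1)a}.
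$$

Finally, sum the identity in (7) over the free ticks of $I$, and apply the Cauchy–Schwarz inequality over the samples:

$$
\phi_I^2\le5(p+1)\,a\,n_I\sum_iR_i^2 .
$$

In particular $n_I>0$, and comparison with (9) gives (8). ∎

**Theorem 2.** Let $p,N,K\ge1$ be integers and let $\zeta\in[0,1]$. Put $\theta=2p/(2p+1)$ and $\bar K=\min\{K,2/\zeta\}$, with $\bar K=K$ if $\zeta=0$. There is an instance of $\mathcal P^+$ in dimension $O(N^3)$, with $f=0$, $L_G=2$, $D^2=7$ and a $\zeta$-accurate LMO, that has the following property. Every tracking method with memory $p$ that uses at most $N$ samples and $K$ LMO calls satisfies

$$
\mathbb E V(\hat x)\ \ge\ \max\left\{\frac1{8\sqrt{K+1}},\ \ \frac1{640\,\big((p+1)^3N\bar K^{\theta}\big)^{1/4}}\right\}.
$$

*Proof.* Take the instance of Section III-A with $\beta=\frac1{30}\big((p+1)^3N\bar K^\theta\big)^{-1/4}$, and work on $\mathcal A$. The vector $\hat s$ has at most $K+1$ nonzero entries, so (4) gives the first bound. This is the classical argument of [14], [15]. For the second bound it suffices to show $V(\hat x)\ge\beta/16$.

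If some $w_l$ with $l\ge0$ exceeds $1/32$, this follows from (4). Assume otherwise. The late phases then have total weight between $15/32$ and $1/2$.

There are at most $K$ late phases. If $\zeta>0$, each late phase other than the last ends with $[s_{k_{l+1}}]_l\ge\zeta$, so it has weight at least $\zeta/2$ by (6). Their number is then also at most $1/\zeta+1\le2/\zeta$. In all cases there are at most $\bar K$ late phases.

Call a late phase *accurate* if it contains an iteration with $\mathcal E_k<\beta^2$. In every other late phase, all the $z_k$ are rim points. Indeed, the phase begins with a call, every call in it returns a rim point, and skipped calls repeat an answer.

Let $\omega_1\ge\omega_2\ge\cdots$ be the positive weights of the accurate phases. For $n\ge5$, list the $n$ heaviest in time order. Pick an iteration with $\mathcal E_k<\beta^2$ from the first, the third, the fifth, and so on. Lemma 2 applies with $\omega=\omega_n$ and $P=\lfloor(n-1)/4\rfloor\ge n/8$. Since $1+1/(2p+1)=2-\theta\le4/3$, it gives

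$$
\beta^4>\frac{\omega_n^2\,n^{2-\theta}}{480(p+1)^3N},\qquad\text{hence}\qquad\omega_n\le\frac{22}{900}\,\bar K^{-\theta/2}n^{\theta/2-1}.
$$

Because $\theta\ge2/3$, we have $\sum_{n\le\bar K}n^{\theta/2-1}\le3\bar K^{\theta/2}$. The accurate phases therefore have total weight at most $\frac4{32}+\frac{66}{900}<\frac7{32}$. Rim points carry weight at least $1/4$, so $\hat r\ge\beta/4$. By (4), $V(\hat x)\ge\beta/16$. ∎

*Remark 2.* Condition (1) says that the coefficients form a unit flow to the current iterate, and the $T_i(m)$ are the rescaled flows across the cut at tick $m$. The squared noise dominates the energy of this flow. Short edges must be crossed in series, and long edges have high resistance. A memory of $p$ iterates leaves one of the $p+1$ bands of lengths unavailable at each cut, which keeps the energy high.

### C. Convergence Analysis of NEST-FW

Let Assumptions 1–5 hold, and define $\Delta_\mu(x)=F_\mu(x)-f^\star+\mu\Lambda^2$. Since $\Lambda\sqrt{2H}\le H/(2\mu)+\mu\Lambda^2$, on $\mathcal C$ we have

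$$
\frac{H}{2\mu}\le\Delta_\mu,\qquad f-f^\star\le\Delta_\mu,\qquad\Delta_{\mu/2}\le\Delta_\mu+\frac H\mu\le3\Delta_\mu.\tag{10}
$$

Fix an epoch of length $T$. Write $\Delta_t=\Delta_\mu(x_t)$, let $\tilde y_t=y_t-\nabla F_\mu(x_t)$ be the tracking error, and define

$$
\Gamma_t=\max_{z\in\mathcal C}\langle\nabla F_\mu(x_t),x_t-z\rangle,\qquad
\chi_t=\eta\Big(D\|\tilde y_t\|+\frac\zeta\mu\Big)+\frac{\eta^2D^2}2\Big(L+\frac{L_G}\mu\Big).
$$

The function $F_\mu$ is convex and $(L+L_G/\mu)$-smooth, and $F_\mu(x^\star)=f^\star$. The standard FW estimate therefore gives

$$
\Delta_{t+1}\le\Delta_t-\eta\Gamma_t+\chi_t,\qquad\Gamma_t\ge\max\{0,\Delta_t-\mu\Lambda^2\}.\tag{11}
$$

Put $A=\sum_{t<T}\chi_t$ and $B=\Delta_0+A$. Summing (11) and using $\Delta_T\ge0$ yields

$$
\Delta_t\le B,\qquad\sum_{t<T}\eta\Gamma_t\le B.\tag{12}
$$

The next lemma bounds the quadratic variation of the stochastic gradient along the trajectory. The bound is the same at every time scale, which smoothness alone would not give.

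**Lemma 3.** Let $\rho(s,t)^2=\mathbb E_\xi\|\check g_\mu(x_s,\xi)-\check g_\mu(x_t,\xi)\|^2$. For an integer $q\ge1$, let $I_m=[mq,(m+1)q]\cap[0,T-1]$. On every run,

$$
\sum_{m:\ 0\le mq<T}\ \max_{s,t\in I_m}\rho(s,t)^2\ \le\ \Upsilon:=\frac{96L_GB}\mu+8L^2D^2 .
$$

The proof is in Appendix A. The batch sizes in Algorithm 1 are chosen so that each stored iterate costs only two such variations.

**Lemma 4.** In every epoch, $\sum_{t<T}\mathbb E\|\tilde y_t\|^2\le(2p+1)\,\mathbb E\Upsilon+2\sigma^2$.

The proof is in Appendix B.

**Theorem 3.** Let Assumptions 1–5 hold, let $K\ge4$ be a power of four, and let the LMO be $\zeta$-accurate with $\zeta\le1/K$. NEST-FW with memory $p\ge1$ uses at most $4K/3$ LMO calls and $6(p+1)K^{1+1/(2p+1)}$ samples. Its output satisfies

$$
\mathbb Ef(\hat x)-f^\star\le\frac{Cp}{\sqrt K},\qquad\mathbb EV(\hat x)\le C\sqrt{\frac pK},
$$

where $C$ depends only on $L,L_G,D,\sigma,\Lambda$.

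*Proof.* In an epoch of length $T$, iteration $0$ draws at most $QT$ samples. At each of the $2p+1$ levels, the positive iterations together draw at most $QT$. Since $Q\le2T^{1/(2p+1)}$, summing over epochs gives the stated counts.

Below, $C$ may change from line to line. We have $\eta\sqrt T=4\mu$ and $\zeta\le\mu^2$. The Cauchy–Schwarz inequality and Lemma 4 give

$$
\mathbb EA\le4D\mu\Big(\sum_{t<T}\mathbb E\|\tilde y_t\|^2\Big)^{1/2}+C\mu
\le C\sqrt{p\mu\,\mathbb EB}+C\sqrt p\,\mu\le\frac{\mathbb EB}{20}+Cp\mu .
$$

These expectations are finite, because the penalty gradients have norm at most $L_GD/\mu$. As $B=\Delta_0+A$, we obtain $\mathbb EA\le\mathbb E\Delta_0/19+Cp\mu$. Iterating (11) then gives

$$
\mathbb E\Delta_T\le(1-\eta)^T\,\mathbb E\Delta_0+\mu\Lambda^2+\mathbb EA\le\tfrac1{12}\mathbb E\Delta_0+Cp\mu .
$$

Let $\kappa_T=\mathbb E\Delta_T/\mu$ at the end of the epoch of length $T$. The next epoch halves $\mu$, so (10) yields $\kappa_{4T}\le\kappa_T/2+Cp$.

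In the first epoch $\eta=1$, and (11) gives $\Delta_4\le\mu\Lambda^2+\chi_3$. The error $\tilde y_3$ is a sum of at most four batch errors with bounded second moments. Hence $\kappa_4\le C$, and so $\kappa_K\le Cp$.

The claims now follow from (10), from $V\le\sqrt{2H}\le2\sqrt{\mu\Delta_\mu}$, and from Jensen's inequality. ∎

**Corollary 1.** Consider problems of arbitrary dimension that satisfy Assumptions 1–5 with fixed constants, where $L_G\ge2$ and $D^2\ge7$. Let $N_p(\delta)$ be the smallest sample budget with which a tracking method of memory $p\ge1$ finds a $\delta$-optimal point on all of them. As $\delta\to0$:

(a) For fixed $p$,
$$
N_p(\delta)=\Theta\big(\delta^{-2-2/(2p+1)}\big)
$$
in each of two settings. In the first, the LMO is exact and may be called $C_p\delta^{-2}$ times. In the second, it is $(\delta^2/C_p)$-accurate and may be called any number of times. Here $C_p$ is any sufficiently large constant.

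(b) For fixed $p$ and unlimited exact calls, $N_p(\delta)=\Omega(\delta^{-2-2/(4p+1)})$.

(c) With exact calls and $p$ depending on $\delta$, we have $N_p(\delta)\le\delta^{-2}\,\mathrm{polylog}(1/\delta)$ if and only if $p=\Omega(\log(1/\delta)/\log\log(1/\delta))$.

*Proof.* Theorem 3 with $K=\Theta(p^2\delta^{-2})$ uses $O(p^3\delta^{-2-2/(2p+1)})$ samples. Theorem 2 requires $N\bar K^\theta=\Omega(p^{-3}\delta^{-4})$.

In both settings of (a), $\bar K=O(\delta^{-2})$, so the two bounds match. In general a method makes at most $N$ calls. Taking $K=N$ gives $N=\Omega(p^{-3}\delta^{-2-2/(4p+1)})$, which proves (b).

For (c), if $p\le\log(1/\delta)$, the last bound forces $\delta^{-2/(4p+1)}$ to be polylogarithmic. This gives the necessary condition. For sufficiency, run NEST-FW with memory $\min\{p,\lceil\log(1/\delta)\rceil\}$. ∎

## IV. Conclusion

The $N^{-1/4}$ feasibility rate of MOST-FW⁺ is exact for its published parameters. Among tracking methods that use the optimal order of LMO calls, the best rate with a fixed number $p$ of stored iterates is $N^{-(2p+1)/(4p+4)}$. This is $N^{-3/8}$ with the memory that MOST-FW⁺ already uses. The rate $N^{-1/2}$, which [1] obtains for deterministic constraints, is out of reach of this class for every fixed $p$, however many LMO calls are made.

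Two questions remain open. With unlimited exact LMO calls, the sample exponent is only shown to lie between $2+2/(4p+1)$ and $2+2/(2p+1)$. Also, the lower bound does not cover trackers that violate (1), revisit samples, or evaluate samples at points other than iterates.

## Appendix A: Proof of Lemma 3

For the objective, Assumption 1 gives

$$
\|\nabla f(x_s,\xi)-\nabla f(x_t,\xi)\|^2\le L^2D^2\min\{1,\eta|t-s|\}^2\le L^2D^2\eta|t-s| .
$$

The maxima over the blocks $I_m$ therefore sum to at most $L^2D^2\eta T=4L^2D^2$.

Let $\psi_t(\xi)$ be the penalty part of $\check g_\mu(x_t,\xi)$, and let $\|\cdot\|_{L^2}$ be the root mean square over $\xi$. By (10) and (12),

$$
\|\psi_t\|_{L^2}^2\le\frac{2L_GH(x_t)}{\mu^2}\le\frac{4L_GB}\mu.\tag{13}
$$

So the squared diameter of $\{\psi_t:t\in I_0\}$ is at most $16L_GB/\mu$.

For $m\ge1$, choose $s\in[(m-1)q,mq)$ with the smallest $\Gamma_s$. For $t\in I_m$ we can write $x_t=x_s+\lambda(z-x_s)$ with $z\in\mathcal C$ and $0\le\lambda\le2q\eta$. Hence (11) gives

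$$
F_\mu(x_t)-F_\mu(x_s)-\langle\nabla F_\mu(x_s),x_t-x_s\rangle\le\sum_{j=s}^{t-1}\chi_j+2q\eta\Gamma_s\le b_m ,
$$

where, with $\chi_j=0$ for $j\ge T$,

$$
b_m=\sum_{j=(m-1)q}^{(m+1)q-1}\chi_j+2\sum_{j=(m-1)q}^{mq-1}\eta\Gamma_j .
$$

By (12), $\sum_mb_m\le2A+2B\le4B$.

Since $f$ is convex, the Bregman divergence of $H/\mu$ is at most that of $F_\mu$. Each sample penalty is convex and $(L_G/\mu)$-smooth on the whole space. Its squared gradient difference is therefore at most $2L_G/\mu$ times its Bregman divergence. Averaging over $\xi$ gives $\|\psi_t-\psi_s\|_{L^2}^2\le2L_Gb_m/\mu$.

Thus the squared diameter of $\{\psi_t:t\in I_m\}$ is at most $8L_Gb_m/\mu$, and all the squared diameters sum to at most $48L_GB/\mu$. Combining the objective and penalty parts with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4

The parent map makes $\{0,\dots,T-1\}$ a forest whose roots are the nodes of level $2p$. Count each node among its own ancestors and descendants.

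Let $\nu_s$ be the batch mean computed at iteration $s$, minus its conditional expectation given the past. Then $\tilde y_t$ is the sum of $\nu_s$ over the ancestors $s$ of $t$. The $\nu_s$ are martingale differences and the forest is deterministic. Hence

$$
\sum_t\mathbb E\|\tilde y_t\|^2=\sum_s\mathrm{desc}(s)\,\mathbb E\|\nu_s\|^2,\tag{14}
$$

where $\mathrm{desc}(s)$ is the number of descendants of $s$.

We claim that $\mathrm{desc}(s)\le Q^\lambda$ whenever $\lambda$ is even and $\ell(s)\le\lambda\le2p$. Let $t$ be a descendant of $s$, and let $t'$ be the largest multiple of $Q^\lambda$ not exceeding $t$. A node of level below $\lambda$ has $2h-1<\lambda$, so the chain of parents from $t$ cannot pass $t'$ without visiting it. A non-root of level at least $\lambda$ has $2h-1>\lambda$, so all proper ancestors of $t'$ have level above $\lambda$. Therefore $s\ge t'$, that is, $s\le t<s+Q^\lambda$. This proves the claim.

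Since also $\mathrm{desc}(s)\le T$, the ratio of $\mathrm{desc}(s)$ to the batch size at $s$ is at most $1/Q$ for even levels and at most $1$ for odd levels.

At a non-root $s$, one sample has conditional variance at most $\rho(s,\pi(s))^2$. Fix $h\in\{1,\dots,p\}$ and put $q=Q^{2h-1}$. Among the nodes with parent $mq$, fewer than $Q$ have level $2h-2$ and at most one has level $2h-1$. All these nodes lie in $I_m$. By Lemma 3, the two levels together contribute at most $2\,\mathbb E\Upsilon$ to (14).

There are at most $Q$ roots. At a root, one sample has conditional variance at most $2\sigma^2+2\|\psi_s\|_{L^2}^2\le2\sigma^2+\Upsilon$, by (13). The roots therefore contribute at most $2\sigma^2+\mathbb E\Upsilon$. Adding the contributions proves the lemma. ∎
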